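# UNIVERSALITY AND RANK IN RANDOM SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex-concave programs are considered whose coupling matrix has independent standardized entries with bounded fifth moments, and whose cost vector and right-hand side carry Gaussian noise. It is shown that the law of the entire solution is close in total variation to its law for a Gaussian matrix, provided that the Gaussian solution is delocalized. Either the third moments must vanish, or a sign symmetry must hold and only the primal solution and dual slack are compared. No smoothness, strict convexity or nondegeneracy is assumed. The result is applied to semidefinite programs of order $n$ with a trace constraint, a GOE cost, a number of Wigner constraint matrices proportional to $n^2$, and small Gaussian noise in the right-hand side. With probability tending to one, the optimal $X$ and $Z$ are multiples of the positive and negative parts of a single shifted GOE matrix. The rank of $X$ is asymptotically normal, with an explicit center and variance $(\log n)/\pi^2$, whatever the law of the entries. For this model, this answers a question of Alizadeh, Haeberly and Overton.

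## 1. Random Programs and Their Solutions

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}AB$ and dimension $N=n(n+1)/2$. Write $W=W_+-W_-$ for the decomposition of $W\in\mathcal S^n$ into positive and negative parts. A *GOE matrix* has independent centered Gaussian entries $W_{ij}$, $i\le j$, of variance $(1+\delta_{ij})/n$. We write $\mu$ for the semicircle law on $[-2,2]$, $\gamma$ for the standard Gaussian density in any dimension, and $|\cdot|$ for the Euclidean norm. The symbols $O_P$ and $o_P$ denote orders in probability.

Consider the semidefinite program (SDP)

$$
\begin{array}{ll}
\min & C\bullet X\\
\text{s.t.} & \operatorname{tr}X=n,\quad A_k\bullet X=\operatorname{tr}A_k+\sigma\sqrt{2n}\,b_k\quad(k=1,\dots,m),\quad X\succeq0,
\end{array}\tag{1}
$$

with dual slack $Z=C-y_0I-\sum y_kA_k\succeq0$. When $b=0$, the identity matrix is strictly feasible.

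In linear programming (LP), nondegeneracy fixes the number of nonzero variables. Alizadeh, Haeberly and Overton [AHO97] showed that in SDP it only confines the rank of $X$ to an interval. They asked how the rank is distributed in that interval when the data are random, for instance uniform. Their experiments showed a strong preference for the middle of the interval. We answer the question for (1) under three assumptions.

**Assumption 1.** The entries $(A_k)_{ij}$, $i\le j$, $k\le m$, are independent, with mean zero, variance $1+\delta_{ij}$, and fifth absolute moment at most a constant $M$.

**Assumption 2.** The vector $b$ is standard Gaussian, $C/\sqrt n$ is a GOE matrix, and $(A_k)$, $b$ and $C$ are independent.

Define $\varphi_n\in(0,\pi)$, $\tau_n$ and $\rho_n$ by

$$
\frac mN=\frac8{3\pi}\int_0^{\varphi_n}\sin^4\theta\,d\theta,\qquad
\tau_n=2\cos\varphi_n,\qquad
\rho_n=\frac2\pi\int_0^{\varphi_n}\sin^2\theta\,d\theta .\tag{2}
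$$

Differentiating in $\varphi_n$ shows that this is equivalent to $m/N=\int\theta(\theta-\tau_n)_+\,d\mu$ and $\rho_n=\mu((\tau_n,2])$.

**Assumption 3.** As $n\to\infty$, $m/N\to\nu\in(0,1)$. The number $\sigma>0$ is fixed and satisfies $\sigma^2<\ell_-/\ell_+$, where $\tau=\lim\tau_n$ and $\ell_\pm=\int(\theta-\tau)_\pm\,d\mu$.

For $\nu\le1/2$, every $\sigma<1$ is allowed. The entries of the $A_k$ may be uniform, discrete or skewed, and need not be identically distributed.

**Theorem 1.** *Under Assumptions 1–3, with probability tending to one, (1) and its dual have unique optimal solutions $X$ and $Z$. On a suitable probability space there are a GOE matrix $W$ and a random number $t=\tau_n+O_P(1/n)$, almost surely not an eigenvalue of $W$, with the following property. With probability tending to one, $X$ and $Z$ are positive multiples of $(W-tI)_+$ and $(W-tI)_-$ respectively.*

**Theorem 2.** *Under Assumptions 1–3, $\operatorname{rank}X+\operatorname{rank}Z=n$ with probability tending to one, and*

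$$
\frac{\operatorname{rank}X-n\rho_n}{\sqrt{\log n}\,/\pi}\longrightarrow \mathcal N(0,1)\quad\text{in distribution.}\tag{3}
$$

The main step is a result that is not specific to SDP. Let $N$ now be any dimension. Let $f$ on $\mathbf R^N$ and $g$ on $\mathbf R^m$ be closed proper convex functions, and let $A$ be an $m\times N$ matrix with rows $a_k$ and entries $a_{kj}$. Consider

$$
\min_x\max_y\ f(x)+c\cdot x+y\cdot(b-Ax)-g(y).\tag{4}
$$

**Definition 1.** A *solution* of (4) is a quadruple $S=(x,y,z,e)$ satisfying

$$
-z\in\partial f(x),\qquad e\in\partial g(y),\qquad c=z+A^Ty,\qquad b=e+Ax.\tag{5}
$$

It is *$\varepsilon$-delocalized* if $\|x\|_\infty<\varepsilon$ and $\|y\|_\infty<\varepsilon$.

We take $b$ and $c$ to be standard Gaussian vectors, independent of each other and of $A$. Their means and scales can be absorbed into $f$ and $g$. There is then almost surely at most one solution, which we denote by $S(A)$. If there is none, $S(A)$ takes a separate value, which does not count as delocalized.

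**Theorem 3.** *Let $N\ge3$ and $m\le MN$. Let $A$ have independent entries with mean zero, variance one and fifth absolute moment at most $M$, and let $G$ be a standard Gaussian matrix of the same size. Let $\Lambda\ge\log N$ and $\varepsilon=\Lambda/\sqrt N$.*

*(i) If the entries of $A$ have zero third moments, then*

$$
d_{TV}\big(S(A),S(G)\big)\le \mathbf P\big(S(G)\text{ is not }\varepsilon\text{-delocalized}\big)+M'\Lambda^{11}N^{-1/12},\tag{6}
$$

*where $M'$ depends only on $M$.*

*(ii) If $g$ is invariant under sign changes of the coordinates, then the same bound holds for the laws of $(x,z)$, with no condition on third moments.*

Part (ii) includes $g=0$, which gives the constraints $Ax=b$. The constant does not depend on $f$ or $g$, and delocalization is required only in the Gaussian model. Since the distance is total variation, the theorem controls the probability of every event, including events that concern an optimal basis, an active set or a rank.

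We now compare these results with earlier work. For entirely Gaussian data with no planted feasible point, Amelunxen and Bürgisser [AB15] expressed the rank probabilities as curvature measures of the semidefinite cone, given by integrals of Mehta type. Esfandiari and Hajiaghayi [EH27] found the leading order of the optimal rank over correlation matrices, for invariant costs and certain Gaussian-smoothed ones. Their constraints are deterministic.

Universality in convex optimization is usually proved by applying Lindeberg's method [Cha06] to the optimal value. This gives phase transitions, risks and limiting empirical statistics of the optimizer [OT18, MS22, HS23]; see also [ZL26] for LP with Gaussian objectives. The closest general result known to us is that of Han and Shen [HS23]. It transfers properties of a regression estimator that can be detected by a gap in the optimal value, given $\ell_\infty$ bounds in both models. Such comparisons do not resolve a rank to within $\sqrt{\log n}$. We apply Lindeberg's method to the density of the solution instead.

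## 2. Densities and Jacobians

The genericity proofs in [AHO97] work by perturbing the linear data. This section gives a quantitative form of that idea. In (5), a change in $a_{kj}$ can be compensated by changes in $b_k$ and $c_j$, which are small when the solution is delocalized. A change of variables from the noise to the optimization variables was also used in [TPM16], for selective inference.

Conditions (5) say that $(-c,b)$ is a value of the maximal monotone operator

$$
(x,y)\mapsto(\partial f(x)-A^Ty,\ \partial g(y)+Ax).
$$

Its inverse is at most single valued outside a null set, and is everywhere defined if $f$ and $g$ have bounded domains [RW98, Ch. 12].

We use Minty's coordinates $w=x-z$ and $v=y+e$. The first two conditions in (5) are equivalent to $x=\operatorname{prox}_f(w)$ and $y=\operatorname{prox}_g(v)$. These maps are Lipschitz. For almost all $(w,v)$ their derivatives $D$ and $D'$ exist and are symmetric, with eigenvalues in $[0,1]$. We regard $x,y,z,e$ as functions of $(w,v)$, and $b,c$ as the functions of $(A,w,v)$ given by (5).

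Let $U$ and $U'$ be orthonormal eigenbases of $D$ and $D'$, and let $d_i$ be the eigenvalues of $D$. For an index set $T$, let $U_T$ consist of the corresponding columns of $U$, and put

$$
\pi_T(D)=\prod_{i\in T}d_i\prod_{i\notin T}(1-d_i).
$$

**Lemma 1.** *For fixed $A$, on the event that a solution exists, $(w,v)$ has density*

$$
p_A=\omega J,\qquad \omega=\gamma(z+A^Ty)\,\gamma(e+Ax),\tag{7}
$$

*where*

$$
J=\sum_{|T|=|T'|}\pi_T(D)\,\pi_{T'}(D')\,\det\big((U'_{T'})^TAU_T\big)^2.\tag{8}
$$

*In particular, $J$ is a finite sum of squares of functions that are affine in each row of $A$.*

*Proof.* The map $(w,v)\mapsto(c,b)$ is Lipschitz, and almost every point has at most one preimage. The area formula gives (7), with $J$ the absolute value of

$$
\det\begin{bmatrix}I-D&-A^TD'\\ AD&I-D'\end{bmatrix}.
$$

Pass to the eigenbases and expand by multilinearity in the columns. The coefficient of $\pi_T(D)\pi_{T'}(D')$ is the determinant of the skew matrix with off-diagonal blocks $(U'_{T'})^TAU_T$ and minus its transpose. This is the square in (8) if $|T|=|T'|$, and zero otherwise. Changing one row of $A$ adds to $(U'_{T'})^TAU_T$ a rank-one matrix with a fixed left factor, so its determinant is affine in that row. □

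Until the proof of Theorem 3, assume that

$$
\operatorname{dom}f\subset[-\varepsilon,\varepsilon]^N,\qquad \operatorname{dom}g\subset[-\varepsilon,\varepsilon]^m.\tag{9}
$$

Then $\int p_A=1$ for every $A$. Unmarked integrals and the norm $\|\cdot\|_1$ are taken over $(w,v)$. Derivatives $\partial_{kj}$ and $\partial^\alpha$ are taken in the entries of $A$. The symbol $\lesssim$ hides constants depending only on $M$ and on the orders of derivatives.

**Lemma 2.** *Let $\mathcal I$ be a set of at most $q$ positions $(k,j)$, let $\beta$ be a multi-index supported in $\mathcal I$, and put $B=\sum_{(k,j)\in\mathcal I}(|b_k|+|c_j|)$. Then for every $A$, with a constant depending only on $q$,*

$$
\int e^B\,\omega\,|\partial^\beta J|\lesssim\varepsilon^{|\beta|}.\tag{10}
$$

*Proof.* The polynomial $J$ is nonnegative and has degree at most two in each entry. By Lagrange interpolation,

$$
|\partial^\beta J(A)|\lesssim\varepsilon^{|\beta|}\sum_{h\in\{-1,0,1\}^{\mathcal I}}J(A+h/\varepsilon).
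$$

Fix $h$, and mark by a prime the quantities belonging to $A'=A+h/\varepsilon$. By (9), the coordinates of $b$ and $c$ that occur in $B$ change by at most $q$, and the others do not change. Hence $e^B\omega\lesssim e^{(q+1)B'}\omega'$. Under the density $p_{A'}=\omega'J(A')$ the pair $(b',c')$ is standard Gaussian, so $\int e^{(q+1)B'}p_{A'}\lesssim1$. □

Since $\partial_{kj}c_j=y_k$ and $\partial_{kj}b_k=x_j$, we have

$$
\partial^\alpha p_A=\omega\sum_{\beta\le\alpha}\binom\alpha\beta P_{\alpha-\beta}(c,b)\,\partial^\beta J,\qquad P_\beta=\omega^{-1}\partial^\beta\omega.\tag{11}
$$

Here $P_\beta$ is a polynomial of degree at most $|\beta|$ in those $c_j,b_k$ with $(k,j)\in\operatorname{supp}\beta$. Its coefficients depend only on $x,y$ and are $O(\varepsilon^{|\beta|})$. Lemma 2 and Taylor's formula show that $A\mapsto p_A$ is a smooth map into $L^1$, with

$$
\|\partial^\alpha p_A\|_1\lesssim\varepsilon^{|\alpha|},\qquad\int\partial^\alpha p_A=0\quad(\alpha\neq0).\tag{12}
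$$

Thus the law of the solution depends smoothly on $A$, even when the solution itself is discontinuous, as it is in LP.

## 3. Replacement and Cancellation

By (12), replacing one entry by a Gaussian variable with the same first four moments costs $O(\varepsilon^5)$. This already gives (6) when four moments match. For uniform entries the cost is $O(\varepsilon^4)$, and its sum over all entries need not be small. We show that the leading errors from different rows are nearly orthogonal.

Given bounded coefficients $s_{kj}$ and $s'_{kj}$, put

$$
\mathcal D_k=\sum_js'_{kj}\,\partial_{kj}^4+\sum_{i<j}s_{ki}s_{kj}\,\partial_{ki}^3\partial_{kj}^3,\qquad\eta=\frac{\Lambda^6}N.\tag{13}
$$

By (12), $\|\mathcal D_kp_A\|_1\lesssim\eta$. The next lemma gains almost a square root in a sum of such terms.

**Lemma 3.** *Assume (9), $\log N\le\Lambda\le N^{1/132}$ and $L\le N^{1/6}$, with $N$ sufficiently large. Let the first $L$ rows of $A$ be standard Gaussian and the other rows fixed. Then*

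$$
\Big\|\,\mathbf E\sum_{k\le L}\mathcal D_kp_A\Big\|_1\lesssim\eta\,\Lambda^5N^{1/12}.
$$

*Proof.* **Decoupling the rows.** The vector $z'=c-\sum_{k\le L}y_ka_k$ does not depend on the first $L$ rows. Put

$$
\tilde\omega=\gamma(z')\,\gamma(b)\prod_{k\le L}\exp\big(-y_k\,a_k\cdot z'-Ny_k^2/2\big),
$$

$$
\zeta=\varepsilon^2\sum_{k,l\le L}|a_k\cdot a_l-N\delta_{kl}|+\varepsilon\sum_{k\le L}\|a_k\|_\infty .
$$

For all $(w,v)$ we have $|\log(\tilde\omega/\omega)|\le\zeta$ and $\|c-z'\|_\infty\le\zeta$. The variable $\zeta$ depends only on $A$. Its subexponential norm is

$$
\lesssim\varepsilon^2L^2\sqrt N+\varepsilon L\sqrt{\log N}\lesssim\delta:=\Lambda^2N^{-1/6}.
$$

Since $\delta$ is small, $\mathbf E(e^{2\zeta}-1)\lesssim\delta$.

Use (11) to write $\mathcal D_kp_A$ as $\omega$ times a differential operator applied to $J$. Let $\mathcal L_k$ be that operator with $c$ replaced by $z'$ in its coefficients. It acts on $a_k$, and its coefficients depend on the first $L$ rows only through $b_k=e_k+a_k\cdot x$. We claim that, for $k\ne l$,

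$$
\mathbf E\,\|\mathcal D_kp_A-\tilde\omega\,\mathcal L_kJ\|_1\lesssim\eta\delta,\qquad
\mathbf E\,\|\mathcal D_k\mathcal D_lp_A-\tilde\omega\,\mathcal L_k\mathcal L_lJ\|_1\lesssim\eta^2\delta.\tag{14}
$$

Indeed, replacing $(\omega,c)$ by $(\tilde\omega,z')$ in a term of (11) changes it by at most a constant times

$$
(e^{2\zeta}-1)\,\varepsilon^{|\alpha-\beta|}e^B\omega\,|\partial^\beta J|.
$$

Lemma 2 then gives the first bound.

For the second, consider a term $\partial^\alpha$ of $\mathcal D_k$ and a term $\partial^{\alpha'}$ of $\mathcal D_l$. If they use disjoint sets of columns, then $P_{\beta+\beta'}=P_\beta P_{\beta'}$ for $\beta\le\alpha$ and $\beta'\le\alpha'$, and the same argument applies. For pairs that share a column, bound the two expressions separately by Lemma 2. Their total contribution is

$$
\lesssim N\varepsilon^8+N^2\varepsilon^{10}+N^3\varepsilon^{12}\lesssim\eta^2/N.
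$$

This proves (14).

**A tensor product.** Fix $(w,v)$. Multiplying the Gaussian law of the first $L$ rows by $\tilde\omega$ gives a measure $\omega_0\,Q_1\otimes\dots\otimes Q_L$. Here $\omega_0>0$, and $Q_k$ is a Gaussian probability measure with covariance $(I+xx^T)^{-1}$. On the affine functions of $a_k$, with the inner product of $L^2(Q_k)$, define a symmetric operator $R_k$ by

$$
\langle\phi,R_k\phi'\rangle=\int\mathcal L_k(\phi\phi')\,dQ_k.
$$

By Lemma 1, $J=\sum_FF^2$, where each $F$ lies in the tensor product of these $L$ spaces. Let $R_k$ act on the $k$th factor. Checking on product functions, we obtain, for $k\ne l$,

$$
\begin{gathered}
\mathbf E\,\tilde\omega J=\omega_0\sum_F\|F\|^2,\qquad
\mathbf E\,\tilde\omega\mathcal L_kJ=\omega_0\sum_F\langle F,R_kF\rangle,\\
\mathbf E\,\tilde\omega\mathcal L_k\mathcal L_lJ=\omega_0\sum_F\langle R_kF,R_lF\rangle .
\end{gathered}\tag{15}
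$$

**The size of $R_k$.** Put $H_k=1+\|z'\|_\infty+|b_k|$. Up to a factor $O(H_k^6)$, the coefficients of $1$, $\partial_{kj}$, $\partial_{kj}^2$ and $\partial_{ki}\partial_{kj}$ ($i\ne j$) in $\mathcal L_k$ are bounded respectively by

$$
N\varepsilon^4+N^2\varepsilon^6,\qquad\varepsilon^3+N\varepsilon^5,\qquad\varepsilon^2+N\varepsilon^4,\qquad\varepsilon^4.
$$

These are $O(\eta)$, $O(\eta/\sqrt N)$, $O(\eta)$ and $O(\eta/N)$. Higher derivatives annihilate $\phi^2$ when $\phi$ is affine. Therefore

$$
|\mathcal L_k(\phi^2)|\lesssim\eta H_k^6\,(\phi^2+|\nabla\phi|^2).
$$

Since $|x|\le\Lambda$, we have $|\nabla\phi|^2\le(1+\Lambda^2)\|\phi\|^2$. Under $Q_k$ the variable $b_k$ is Gaussian, with some mean $\bar b_k$ and variance at most one. By the Cauchy–Schwarz inequality, $\int|b_k-\bar b_k|^i\phi^2\,dQ_k\lesssim\|\phi\|^2$ for $i\le12$. With $\bar H_k=1+\|z'\|_\infty+|\bar b_k|$, it follows that

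$$
\|R_k\|\lesssim\eta\Lambda^2\bar H_k^6,\qquad\bar H_k^{12}\|\phi\|^2\lesssim\int H_k^{12}\phi^2\,dQ_k.
$$

Hence

$$
\omega_0\sum_F\|R_kF\|^2\lesssim\eta^2\Lambda^4\,\mathbf E\,H_k^{12}\tilde\omega J.\tag{16}
$$

Because $(b,c)$ is standard Gaussian under $p_A$,

$$
\int\mathbf E\,H_k^{12}\tilde\omega J\le\mathbf E\,e^\zeta\!\int(1+\zeta+\|c\|_\infty+|b_k|)^{12}p_A\lesssim\log^6N\le\Lambda^6 .
$$

**Cancellation.** By (12), $\int\mathcal D_k\mathcal D_lp_A=0$. Thus (14) gives

$$
\Big|\int\mathbf E\,\tilde\omega\mathcal L_k\mathcal L_lJ\Big|\lesssim\eta^2\delta\qquad(k\ne l).
$$

By (15), these integrals are the cross terms in $\int\omega_0\sum_F\|\sum_kR_kF\|^2$, and (16) bounds the diagonal terms. Also $\int\mathbf E\,\tilde\omega J\le\mathbf Ee^\zeta\lesssim1$. Applying the Cauchy–Schwarz inequality, first for fixed $(w,v)$ and then over $(w,v)$, gives

$$
\Big\|\mathbf E\sum_k\tilde\omega\mathcal L_kJ\Big\|_1\lesssim\big(L\eta^2\Lambda^{10}+L^2\eta^2\delta\big)^{1/2}\lesssim\eta\Lambda^5N^{1/12}.
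$$

The first error in (14) adds only $L\eta\delta\le\eta\Lambda^2$. □

*Proof of Theorem 3:* We may assume that $N$ is large, that $\Lambda\le N^{1/132}$, and that the domains of $f$ and $g$ meet the open cubes of radius $\varepsilon$. Otherwise (6) is trivial.

Add to $f$ and $g$ the indicators of the closed cubes, and call the resulting solution $S_\varepsilon$. Subdifferentials inside the open cubes are unchanged, so the laws of $S$ and $S_\varepsilon$ agree on the set of delocalized quadruples. For any measurable set $\mathcal B$, it follows that

$$
\mathbf P(S(G)\in\mathcal B)-\mathbf P(S(A)\in\mathcal B)\le\mathbf P(S(G)\text{ is not }\varepsilon\text{-delocalized})+d_{TV}(S_\varepsilon(A),S_\varepsilon(G)).
$$

It is therefore enough to bound $\|\mathbf Ep_A-\mathbf Ep_G\|_1$ under (9).

For smooth maps $\Phi$ from matrices to $L^1$, define

$$
[\Phi]_q=\max_{|\alpha|\le q}\,\sup_A\,\varepsilon^{-|\alpha|}\|\partial^\alpha\Phi(A)\|_1 .
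$$

Say that an operator is $O(\theta)$ if it maps $\Phi$ to a function whose $q$th seminorm is $\lesssim\theta[\Phi]_{q+q_0}$, for a fixed $q_0$ and every $q$. By (12), $[p]_q\lesssim1$.

Let $\mathcal A_{kj}$ be the operator that adds an independent copy of $a_{kj}$ to entry $(k,j)$ and takes the expectation. Let $\mathcal G_{kj}$ do the same with a standard Gaussian variable. These operators commute with each other and with derivatives, and they do not increase any seminorm. Put $s_{kj}=\mathbf Ea_{kj}^3/6$ and $s'_{kj}=(\mathbf Ea_{kj}^4-3)/24$. Taylor's formula and $\mathcal G_{kj}=1+O(\varepsilon^2)$ give

$$
\mathcal A_{kj}-\mathcal G_{kj}=\mathcal G_{kj}\big(s_{kj}\partial_{kj}^3+s'_{kj}\partial_{kj}^4\big)+O(\varepsilon^5)=O(\varepsilon^3).
$$

Let $\mathcal A_k$ and $\mathcal G_k$ be the products over $j$. Telescope $\mathcal A_k-\mathcal G_k$ three times. The remainder is a sum of at most $N^3$ terms, each a product of three differences and an averaging operator. Thus

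$$
\mathcal A_k=\mathcal G_k\Big(1+\sum_js_{kj}\partial_{kj}^3+\mathcal D_k\Big)+O\big(N\varepsilon^5+N^2\varepsilon^7+N^3\varepsilon^9\big).\tag{17}
$$

The error is $O(\Lambda^9N^{-3/2})$.

In case (i), the third-order sum vanishes. In case (ii), negating $(a_k,b_k)$ negates $(y_k,e_k)$ and leaves $(x,z)$ unchanged. We may therefore multiply the rows by independent random signs. This replaces $\mathcal A_k$ by the average of two expansions (17), with opposite third-order sums and the same $\mathcal D_k$. In both cases,

$$
\mathcal A_k=\mathcal G_k(1+\mathcal D_k)+O(\Lambda^9N^{-3/2})=\mathcal G_k+O(\eta).
$$

For a block of $L\le N^{1/6}$ rows, telescoping twice now gives

$$
\prod_k\mathcal A_k-\prod_k\mathcal G_k=\Big(\prod_k\mathcal G_k\Big)\sum_k\mathcal D_k+O\big(L\Lambda^9N^{-3/2}+L^2\eta^2\big).
$$

Apply this identity to $p$, at a matrix whose rows in the block are zero. By Lemma 3, replacing the block by Gaussian rows costs $\lesssim\Lambda^{11}N^{-11/12}$ in $L^1$, uniformly in the other rows. There are $O(N^{5/6})$ blocks, and (6) follows. □

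**Example.** Let $m=N$, let $f$ be the indicator of a point $x_0$, and let $g(y)=\sqrt N|y|^2/2$. Then $e=b-Ax_0=\sqrt N\,y$. Suppose the entries of $A$ have a common bounded law.

If $x_0$ is a coordinate vector, the $e_k$ are independent with a fixed non-Gaussian law, so the distance in (6) tends to one. Delocalization is therefore needed.

If $x_0=N^{-1/2}(1,\dots,1)$, the solution is delocalized. However, $N^{-1/2}\sum e_k^3$ is asymptotically normal with mean $-\mathbf Ea_{11}^3$ and variance $120$. So the third-moment condition in (i) is also needed.

## 4. Gaussian Constraints and Projections

We return to (1). Use the orthonormal coordinates $X_{ii}$ and $\sqrt2X_{ij}$, $i<j$, and put

$$
a_k=A_k/\sqrt2,\qquad c=C/\sqrt2,\qquad x=(X-I)/(\sigma\sqrt n).
$$

Let $K$ be the set of such $x$ with $X\succeq0$ and $\operatorname{tr}X=n$. Then (1) is (4), with $f$ the indicator of $K$ and $g=0$. Solutions in the sense of (5) correspond bijectively to complementary primal and dual feasible pairs, with $Z=\sqrt2(z-\lambda_{\min}(z)I)$.

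Until the last step of this section, the $A_k$ are Gaussian. The trace parts of $a_k$ and $c$ do not affect $X$, $y$ or $Z$. We discard them and work in the space of traceless matrices, of dimension $N'=N-1$.

We shall compare the solution with the projection of a Gaussian matrix onto $K$. At the level of limiting statistics, such comparisons are familiar from the convex Gaussian min-max theorem [TOH14]. Here a comparison of densities is needed.

Let $\Pi$ be the projection onto $K$. If $w$ has eigenvalues $w_1>\dots>w_n$ and eigenvectors $p_i$, then

$$
x=\Pi(w)=(w-tI)_+-I/(\sigma\sqrt n),
$$

where $t$ makes the trace zero. Suppose $w_r>t>w_{r+1}$, as holds almost everywhere (with $w_{n+1}=-\infty$). The derivative $D$ multiplies $p_ip_j^T+p_jp_i^T$, $i<j$, by

$$
\frac{(w_i-t)_+-(w_j-t)_+}{w_i-w_j}.\tag{18}
$$

On traceless combinations of the $p_ip_i^T$, it is the orthogonal projection onto those that involve only $i\le r$. Both $x$ and $z=x-w$ are such combinations, and $Dz=0$. Put

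$$
q=|x|^2,\qquad u=-x\cdot z,\qquad\xi=|Dx|^2.
$$

The number $\xi$ depends only on $x$. Whenever $\pi_T(D)>0$, we have $U_T^Tz=0$ and $|U_T^Tx|^2=\xi$.

Let $p_m(D)=\sum_{|T|=m}\pi_T(D)$. This is the probability that independent Bernoulli variables with means $d_i$ sum to $m$. Let $\Theta$ be the image of the measure $p_m(D)\,dw$ under $w\mapsto(x,z)$. It is a form of the support measures of $K$ [Sch14, Ch. 4].

For $\beta>0$, the bi-Lipschitz map $w\mapsto x-\beta z$ preserves $x$. It has derivative $D+\beta(I-D)$, and it changes $D$ into $D(D+\beta(I-D))^{-1}$. Hence, for measurable $\psi\ge0$,

$$
\int\psi(x,z)\,d\Theta=\beta^{N'-m}\int\psi(x,\beta z)\,d\Theta.\tag{19}
$$

Let $h$ be standard Gaussian. For $\lambda>0$, put $x_\lambda=\Pi(h/\lambda)$, $z_\lambda=\lambda x_\lambda-h$ and $D_\lambda=D(h/\lambda)$. By (19),

$$
\mathbf E\,\psi(x_\lambda,z_\lambda)\,p_m(D_\lambda)=\lambda^m\int\psi(x,z)\,\gamma(z)\,e^{-\lambda u-\lambda^2q/2}\,d\Theta.\tag{20}
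$$

**Lemma 4.** *For Gaussian constraints, put $\tilde z=z/\sqrt{1+|y|^2}$ and $\kappa=|y|^2/(1+|x|^2+|y|^2)$. On the event that a solution exists, $(x,\tilde z,\kappa)$ has density*

$$
\gamma(\tilde z)\,I_m(\kappa)\Big[m-\frac\xi{1+q}\big(m-\kappa-\kappa(1-\kappa)u^2\big)\Big],\qquad0<\kappa<1,\tag{21}
$$

*with respect to $d\Theta\,d\kappa$. Here $u=-x\cdot\tilde z$ and*

$$
I_m(\kappa)=\frac{\Gamma(m)}{2^{m/2}\Gamma(m/2)}\,\kappa^{m/2-1}(1+q\kappa)^{-(m+1)/2}e^{-\kappa u^2/2}.
$$

*Moreover, for $u>0$,*

$$
\int_0^\infty I_m(\kappa)\,d\kappa=\int_0^\infty\lambda^{m-1}e^{-\lambda u-\lambda^2q/2}\,d\lambda.\tag{22}
$$

*Proof.* Average (7) over $A$, with $D'=I$ and $e=0$. By rotational invariance we may take $y=(R,0,\dots,0)$, with polar factor $2\pi^{m/2}R^{m-1}dR/\Gamma(m/2)$. Put $B=1+R^2$ and $\Delta=B+q$, so that $z=\sqrt B\,\tilde z$.

Each of the rows $2,\dots,m$ is weighted by $\gamma(a_k\cdot x)$. This weight has expectation $(2\pi(1+q))^{-1/2}$, and the reweighted row is centered Gaussian with covariance $I-xx^T/(1+q)$.

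The first row is weighted by $\gamma(z+Ra_1)\gamma(a_1\cdot x)$. This weight has expectation

$$
\gamma(\tilde z)\,(2\pi\Delta)^{-1/2}B^{-(N'-1)/2}e^{-R^2u^2/(2\Delta)}.
$$

The reweighted row has covariance $(BI+xx^T)^{-1}=(I-xx^T/\Delta)/B$ and mean $-R(BI+xx^T)^{-1}z$.

Fix $T$ with $|T|=m$ and $\pi_T(D)>0$, and put $x_T=U_T^Tx$. The reweighted second moment matrices of $U_T^Ta_k$, $k\ge2$, and of $U_T^Ta_1$ are

$$
\Sigma=I-\frac{x_Tx_T^T}{1+q},\qquad
\Sigma_1=\frac1B\Big[I+\Big(\frac{R^2u^2}{\Delta^2}-\frac1\Delta\Big)x_Tx_T^T\Big].
$$

Expanding along the first row, the reweighted mean of $\det(AU_T)^2$ is

$$
(m-1)!\operatorname{tr}(\Sigma_1\operatorname{adj}\Sigma)=\frac{(m-1)!}B\Big[m-\frac{(m-1)\xi}{1+q}+\xi\Big(\frac{R^2u^2}{\Delta^2}-\frac1\Delta\Big)\Big].
$$

This does not depend on $T$, so summing over $T$ produces $\Theta$. By (19), passing from $z$ to $\tilde z$ contributes a factor $B^{(N'-m)/2}$. Now substitute

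$$
R^2=\frac{(1+q)\kappa}{1-\kappa},\qquad\Delta=\frac{1+q}{1-\kappa},\qquad B=\frac{1+q\kappa}{1-\kappa},\qquad\frac{dR}R=\frac{d\kappa}{2\kappa(1-\kappa)}.
$$

Outside the bracket, the powers of $1+q$ and $1-\kappa$ cancel, leaving (21).

For (22), write

$$
(1+q\kappa)^{-(m+1)/2}=\Gamma\big(\tfrac{m+1}2\big)^{-1}\int_0^\infty s^{(m-1)/2}e^{-s(1+q\kappa)}\,ds
$$

and substitute $\kappa=\lambda^2/(2s)$. Then use $\int_0^\infty s^{-1/2}e^{-s-a^2/(4s)}ds=\sqrt\pi\,e^{-a}$ with $a=\lambda u$, and the duplication formula for $\Gamma$. □

Now realize $h$ as the traceless part of $\sqrt{n/2}\,W$, where $W$ is a GOE matrix. For $s\in\mathbf R$, put

$$
\ell_n=\int(\theta-\tau_n)_+\,d\mu,\qquad\lambda=\frac{\sigma n\ell_n}{\sqrt2}\,e^{s/n},
$$

and define $t$ by $n^{-1}\operatorname{tr}(W-tI)_+=\ell_ne^{s/n}$. The formula for $\Pi$ shows that

$$
\lambda x_\lambda\ \text{ and }\ z_\lambda\quad\text{are the traceless parts of}\quad\sqrt{n/2}\,(W-tI)_+\ \text{ and }\ \sqrt{n/2}\,(W-tI)_- .\tag{23}
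$$

We use three known facts.

(A) The mean spectral distribution of the GOE is within Kolmogorov distance $O(1/n)$ of $\mu$ [TTK08]. Combine this with the Gaussian Poincaré inequality and $\mathbf P(\|W\|>3)\to0$. For deterministic functions $\psi_n$ that are uniformly Lipschitz on $[-3,3]$, we get $\operatorname{tr}\psi_n(W)=n\int\psi_n\,d\mu+O_P(1)$.

(B) For a Lipschitz vector field $V$, the second-order Stein identity [BZ21] states that

$$
\mathbf E(h\cdot V-\operatorname{div}V)^2=\mathbf E|V|^2+\mathbf E\operatorname{tr}\big[(\nabla V)^2\big].
$$

(C) A sum of independent Bernoulli variables with mean $d$ and variance $v$ equals $j$ with probability $v^{-1/2}\big[\gamma((j-d)/\sqrt v)+o(1)\big]$, uniformly as $v\to\infty$; see [Pit97].

**Lemma 5.** *For each fixed $s$ the following hold, and (a) and (b) hold uniformly for bounded $s$.*

*(a) $t=\tau_n+O_P(1/n)$.*

*(b) At $(x_\lambda,z_\lambda)$, the quantities $(\lambda/n,\,q,\,u/n,\,\xi)$ converge in probability to constants $(\lambda_*,q_*,u_*,\xi_*)$ satisfying*

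$$
\frac{\lambda_*}{u_*}=\frac{\sigma^2\ell_+}{\ell_-},\qquad\lambda_*u_*+\lambda_*^2q_*=\frac\nu2,\qquad\chi:=\frac\nu2-\lambda_*^2\xi_*>0.
$$

*(c) There are a fixed centered normal density $\gamma_*$ and a variable $s_0=O_P(1)$, depending only on $h$, such that $\chi n\,p_m(D_\lambda)-\gamma_*(s-s_0)\to0$ in probability.*

*Proof.* By (A), the decreasing function $t\mapsto n^{-1}\operatorname{tr}(W-tI)_+$ equals $\ell_n+O_P(1/n)$ at $\tau_n$. By the semicircle law, with probability tending to one its slope is bounded away from zero on a fixed neighborhood of $\tau$. This proves (a).

The limits in (b) exist by (23) and the semicircle law, with $\lambda_*=\sigma\ell_+/\sqrt2$ and $u_*=\ell_-/(\sigma\sqrt2)$. Put $V_s=\lambda x_\lambda$ and $H_s=h\cdot V_s=\lambda u+\lambda^2q$. By (a), (A) and (2),

$$
H_s=\frac n2\operatorname{tr}\big[W(W-\tau_nI)_+\big]+O_P(n)=m+O_P(n).\tag{24}
$$

Let $\theta_1>\dots>\theta_n$ be the eigenvalues of $W$, of which $r$ exceed $t$. Direct calculation from (23) gives

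$$
H_s-\lambda^2\xi=\frac{n^2\ell_ne^{s/n}}2\Big(\frac1r\sum_{i\le r}\theta_i-\frac1n\sum_{i\le n}\theta_i\Big).
$$

After division by $n^2$ this has a positive limit, which completes (b).

For (c), note that $V_s$ is Lipschitz in $h$, with $\nabla V_s=D_\lambda$ and $|V_s|\le|h|$. Also $n\,dV_s/ds=V_s-D_\lambda h$ almost everywhere. Since $D_\lambda h=\lambda D_\lambda x_\lambda$, we have $n\,dH_s/ds=H_s-\lambda^2\xi$. Therefore

$$
H_s-H_0=\chi ns+o_P(n),\qquad|V_s-V_0|\le2|s||h|/n.
$$

The divided difference (18) is bounded, and it is continuous in $(w_i,w_j,t)$ off the diagonal $w_i=w_j$. By (a) and the semicircle law,

$$
\mathbf E\operatorname{tr}\big[(\nabla V_s-\nabla V_0)^2\big]=o(n^2),\qquad n^{-2}\operatorname{tr}D_\lambda(I-D_\lambda)\to v_*>0\quad\text{in probability}.
$$

Let $d(s)=\operatorname{tr}D_\lambda$. Applying (B) to $V_0$ and to $V_s-V_0$, and using (24), we get

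$$
d(0)=m+O_P(n),\qquad d(s)-d(0)=\chi ns+o_P(n).
$$

Set $s_0=(m-d(0))/(\chi n)$. Then (C) gives (c), with $\gamma_*$ of variance $v_*/\chi^2$. □

*Proof of Theorem 1:* **Gaussian constraints.** Define a probability law $\mathbf Q$ by drawing a GOE matrix $W$ and then drawing $s$ with density $\gamma_*(s-s_0)$. Under $\mathbf Q$, we have $s=O_P(1)$ and $t=\tau_n+O_P(1/n)$. Given $W$, the number $t$ has a continuous law, so it is almost surely not an eigenvalue.

On the set $\{|s|,|s_0|\le R\}$, the law $\mathbf Q$ has density bounded above and below with respect to the product of the GOE law and $ds$. By Lemma 5 and Fubini's theorem, there are numbers $\delta_n\to0$ and events $\mathcal E_n$, with $\mathbf Q(\mathcal E_n)\to1$, on which

$$
\gamma_*(s-s_0)\le(1+\delta_n)\,\chi n\,p_m(D_\lambda)\quad\text{and}\quad(x_\lambda,z_\lambda)\in\mathcal T_n .
$$

Here $\mathcal T_n$ is the set of pairs for which $(q,u/n,\xi)$ is within $\delta_n$ of $(q_*,u_*,\xi_*)$. Since $ds=n\,d\lambda/\lambda$, equations (20) and (22) give, for every $\psi\ge0$,

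$$
\mathbf E_{\mathbf Q}\big[\psi(x_\lambda,z_\lambda);\mathcal E_n\big]\le(1+\delta_n)\,\chi n^2\int_{\mathcal T_n}\psi(x,z)\,\gamma(z)\int_0^\infty I_m(\kappa)\,d\kappa\;d\Theta.\tag{25}
$$

Put $\kappa_*=\lambda_*/u_*$. By Assumption 3, $\kappa_*<1$, and by Lemma 5(b), $\kappa_*(1+q_*\kappa_*)u_*^2=\nu/2$. We have

$$
(\log I_m)'(\kappa)=\frac{m-2-3q\kappa}{2\kappa(1+q\kappa)}-\frac{u^2}2.
$$

Outside any fixed neighborhood of $\kappa_*$, this derivative points toward $\kappa_*$ and has size at least a positive multiple of $n^2$, uniformly on $\mathcal T_n$ for large $n$. Hence the normalized measure $I_m(\kappa)\,d\kappa$ concentrates at $\kappa_*$, uniformly on $\mathcal T_n$.

As $\kappa\to\kappa_*$ and $n\to\infty$, the bracket in (21), divided by $n^2$, tends to

$$
\frac\nu2-\frac{\xi_*}{1+q_*}\Big(\frac\nu2-\kappa_*(1-\kappa_*)u_*^2\Big)=\frac\nu2-\lambda_*^2\xi_*=\chi .
$$

Near $\kappa_*$, the quantity $|y|^2=(1+q)\kappa/(1-\kappa)$ is bounded by a constant $R_0^2$. Comparing (25) with (21), we obtain, uniformly in $\psi\ge0$,

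$$
\mathbf E_{\mathbf Q}\big[\psi(x_\lambda,z_\lambda);\mathcal E_n\big]\le(1+o(1))\,\mathbf E\big[\psi(x,\tilde z);\text{ a solution exists and }|y|\le R_0\big].
$$

Taking $\psi=1$ shows that, with probability tending to one, a solution exists and $|y|\le R_0$. Taking indicators shows that the law of $(x,\tilde z)$ is within $o(1)$ in total variation of the $\mathbf Q$-law of $(x_\lambda,z_\lambda)$. By (23), a maximal coupling proves the theorem for Gaussian constraints.

**Delocalization.** In the Gaussian model we now know that $X$ has bounded operator norm with probability tending to one, so that $\|x\|_{\rm op}=O(n^{-1/2})$. The law of $x$ is invariant under conjugation by a Haar matrix $O\in SO(n)$. For fixed traceless $x$, each entry of $OxO^T$ has mean zero and is $2\|x\|_{\rm op}$-Lipschitz in $O$. Concentration on $SO(n)$ [Mec19, Ch. 5] and a union bound show that all entries are $O_P(\sqrt{\log n}/n)$.

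The law of $y$ is rotation invariant and $|y|\le R_0$ with probability tending to one, so $\|y\|_\infty=O_P(\sqrt{\log m/m})$. Thus the Gaussian solution is $\varepsilon$-delocalized with probability tending to one, for $\varepsilon=(\log N)/\sqrt N$.

**General constraints.** Apply Theorem 3(ii) in the full space $\mathcal S^n$, with $g=0$ and $\Lambda=\log N$. The law of $(x,z)$, and hence that of $(X,Z)$, is within $o(1)$ in total variation of its Gaussian counterpart. A further maximal coupling completes the proof. When a complementary pair exists, every optimal pair is complementary, so uniqueness follows from the almost sure uniqueness in (5). □

## 5. Rank Distributions

We use the following theorem of O'Rourke [OR10, Theorem 5]. Let $j/n$ converge to a point of $(0,1)$, let $\theta_j$ be the $j$th largest eigenvalue of a GOE matrix, and define $\bar\theta_j$ by $\mu((\bar\theta_j,2])=j/n$. With $\mu'$ the semicircle density,

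$$
\pi n\,\mu'(\bar\theta_j)\,(\theta_j-\bar\theta_j)/\sqrt{\log n}\longrightarrow\mathcal N(0,1).
$$

*Proof of Theorem 2:* Use the coupling of Theorem 1. Outside an event of vanishing probability, the ranks of $X$ and $Z$ are the numbers of eigenvalues of $W$ above and below $t$. They sum to $n$.

Fix $a\in\mathbf R$ and put $j=\lceil n\rho_n+a\sqrt{\log n}/\pi\rceil$. Then $\operatorname{rank}X\ge j$ exactly when $\theta_j>t$. Since $t=\tau_n+O_P(1/n)$,

$$
\pi n\,\mu'(\bar\theta_j)\,(t-\bar\theta_j)/\sqrt{\log n}=a+o_P(1).
$$

Thus $\mathbf P(\operatorname{rank}X\ge j)\to\int_a^\infty\gamma$, which is (3). □

In the limit, the nondegeneracy bounds of [AHO97] allow any value of $(\operatorname{rank}X)/n$ between $1-\sqrt{1-\nu}$ and $\sqrt\nu$. Theorem 2 shows that only a window of width of order $\sqrt{\log n}$ is used, in an interval of length of order $n$. Its center depends neither on $\sigma$ nor on the law of the entries.

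The proof of Lemma 5 also explains the center: it is the rank at which $\operatorname{tr}D=m$ to leading order. In LP, $D$ is a coordinate projection, and this equation says that exactly $m$ variables are positive. In SDP, the eigenvalues (18) with $i\le r<j$ lie strictly between $0$ and $1$. Setting all of them to $0$, or all of them to $1$, gives the two nondegeneracy bounds.

Table 1 compares $n\rho_n$ with the sample means computed from Table 1 of [AHO97].

| $m$ | 10 | 20 | 30 | 40 | 50 | 60 | 70 | 80 | 90 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| $n\rho_n$ | 2.10 | 3.26 | 4.23 | 5.11 | 5.93 | 6.71 | 7.47 | 8.20 | 8.93 | 9.64 |
| Observed mean | 2.19 | 3.31 | 4.26 | 5.11 | 5.97 | 6.77 | 7.51 | 8.22 | 8.97 | 9.70 |

TABLE 1. Predicted and Observed Mean Rank for $n=20$

The difference is below $0.1$ in every column. Theorem 2 does not cover that experiment literally. The experiment has no trace constraint, gives diagonal and off-diagonal entries the same variance, and generates the cost and right-hand side from random positive definite matrices. The agreement suggests that (2) remains valid there, but we have not proved this.
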